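# STRICT COMPLEMENTARITY AND MESH-INDEPENDENCE FOR ALMOST EVERY INITIAL STATE IN PARABOLIC CONTROL PROBLEMS WITH MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-quadratic distributed control of the heat equation under bilateral control-state constraints is studied. The known mesh-independence theory for the primal-dual active set method assumes strict complementarity of the unknown solution. It is shown that, whatever the remaining data, the initial states violating this assumption form a set of infinite codimension. For $C^2$ data on a convex polytope which satisfy two explicit conditions, and for almost every $C^2$ initial state, the method converges locally with every order below two. It then reaches the exact discrete solution from a mesh-independent neighborhood in at most $(1+o(1))\log_2\log(1/h)$ steps, and in a bounded number of steps under nested iteration. For constant coefficients and smooth data, a pointwise test on the data guarantees strict complementarity for all initial states. Finally, an example with bounded data shows that mesh-independence can fail without strict complementarity.

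**Mathematics Subject Classification.** 49K20, 49M15, 65K15.

**Keywords and phrases.** Heat equation, mixed control-state constraints, strict complementarity, semismooth Newton method, mesh-independence, finite termination.

## 1. Introduction

This work concerns the primal-dual active set method, or equivalently the semismooth Newton method [4], for the optimal control of

$$y_t-\alpha\Delta y=f+u\ \text{ in } Q=(0,T)\times\Omega,\qquad y(0)=y_\circ, \tag{1.1}$$

with homogeneous Dirichlet conditions and the constraints

$$a\le y+cu\le b\quad\text{a.e. in }Q. \tag{1.2}$$

Hintermüller, Kopacka and Volkwein [5] showed that any prescribed linear rate of convergence is attained on all fine meshes, in a neighborhood of fixed size. Like its predecessors [3,6], their theorem assumes strict complementarity: the set on which a constraint is active with vanishing multiplier has measure zero. Convergence orders above one are known under quantitative versions of this hypothesis [7,18]. All these conditions refer to the solution which is to be computed.

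The experiments in [5] show more than the theory explains. Small and nearly constant iteration counts are observed with a stopping rule that includes the repetition of the active sets, and even for an example built to violate strict complementarity. This raises three questions: when does the hypothesis hold, how many steps are needed for exact termination, and can the hypothesis be dropped? We obtain the following answers.

(i) Fix all data except $y_\circ$. They may be discontinuous, and $c$ may have either sign. For every $n$, the initial states without strict complementarity lie in countably many Lipschitz graphs of codimension $n$ (Theorem 3.3). Hence almost every translate of a finite-dimensional Lipschitz family of initial states avoids them entirely. On convex polytopes, mesh-independence then holds uniformly over the family (Theorem 4.1).

(ii) For constant $c$, a constant tracking weight and smooth data, strict complementarity can fail only where an explicit expression in the data vanishes (Theorem 3.7).

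(iii) Under Assumption 4.2, which involves only the data, and for almost every $C^2$ initial state, the method converges locally with every order below two. It terminates after at most $(1+o(1))\log_2\log(1/h)$ steps, and after a bounded number of steps when started from the solution on the preceding mesh (Theorem 4.4).

(iv) The hypothesis cannot be dropped. There is a problem with constant coefficients and bounded data for which the method cycles, on a sequence of meshes, at a distance from the discrete solution that tends to zero (Theorem 5.1).

Generic nondegeneracy is classical in finite dimensions [16], and Mignot [14] obtained related differentiability results for variational inequalities. These results use perturbations which act on the whole problem. Here only the initial value varies, while the conclusion concerns all of $Q$. The perturbation has to be transported by a forward-backward system with discontinuous coefficients, for which no comparison principle is available. To our knowledge (i)–(iv) are new. Our convergence results are local; for globalization we refer to [7,19]. Problems for which iteration counts grow under refinement are studied in [15].

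Section 2 reduces the optimality system to one equation and describes the algorithm. Section 3 treats strict complementarity, Section 4 mesh-independence, and Section 5 the counterexample. Regularity and discretization estimates are collected in Appendix A.

## 2. The optimal control problem

### 2.1. The optimality system

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $\alpha,\kappa,T>0$. We minimize

$$\frac12\int_Q\alpha_Q|y-z_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2+\frac\kappa2\int_Q|u-u_d|^2$$

subject to (1.1) and (1.2). The weights $\alpha_Q,\alpha_\Omega$ are bounded and nonnegative. Further, $f,z_Q\in L^2(Q)$, $y_\circ,z_\Omega\in L^2(\Omega)$, and $u_d,a,b\in L^3(Q)$ with $a<b$. The coefficient $c\in L^\infty(Q)$ has constant sign and is bounded away from zero.

We write $L=\partial_t-\alpha\Delta$ and $L^*=-\partial_t-\alpha\Delta$, and $A$ for the Dirichlet realization of $-\alpha\Delta$. Norms without a subscript are $L^2$-norms, and $|F|$ is the measure of a set $F$. States and adjoint states belong to

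$$W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega)),$$

which embeds continuously into $L^3(Q)$ and compactly into $L^2(Q)$.

The problem is feasible, because $y+cu$ can be prescribed freely. By [5], Theorem 2.1, its unique solution has a unique adjoint state $p$ and multiplier $\lambda\in L^2(Q)$. Put $\sigma=\kappa/c^2$ and $m=\lambda/\sigma$. The optimality system consists of

$$\begin{aligned}
Ly&=f+u_d+\kappa^{-1}p-c^{-1}m,& y(0)&=y_\circ,\\
L^*p&=-\alpha_Q(y-z_Q)-\sigma m,& p(T)&=-\alpha_\Omega(y(T)-z_\Omega),
\end{aligned} \tag{2.1}$$

and $m=N(\xi)$, where

$$\xi=y+cu_d+\frac c\kappa p,\qquad N(\xi)=\max(0,\xi-b)+\min(0,\xi-a).$$

Note that $y+cu=\xi-m$. We denote the optimal switching function by $\xi^*=\xi(y_\circ)$ and set

$$\omega=\min(|\xi^*-a|,|\xi^*-b|).$$

*Strict complementarity* means $|\{\omega=0\}|=0$. With the other data fixed, let $\mathcal D\subset L^2(\Omega)$ be the set of initial states for which it fails.

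### 2.2. The linearized system

Let $\mathcal V=\{V\in L^\infty(Q):0\le V\le1\}$. For $V\in\mathcal V$ and $0\le s<T$ consider, on $(s,T)\times\Omega$,

$$\begin{aligned}
Ly+c^{-1}Vy-\kappa^{-1}(1-V)p&=g_1,& y(s)&=\varphi,\\
L^*p+c^{-1}Vp+(\alpha_Q+\sigma V)y&=g_2,& p(T)&=-\alpha_\Omega y(T).
\end{aligned} \tag{2.2}$$

**Lemma 2.1.** *For square integrable data, (2.2) has a unique solution in $W(s,T)^2$. Its norms in $W(s,T)$ and $C([s,T];L^2(\Omega))$ are bounded by $CB$, where $B=\|\varphi\|+\|g_1\|+\|g_2\|$ and $C$ is independent of $s$ and $V$.*

*Proof.* Testing the equations with $p$ and $y$ and subtracting gives

$$E:=\iint\Big(\frac{1-V}\kappa p^2+(\alpha_Q+\sigma V)y^2\Big)+\int_\Omega\alpha_\Omega y(T)^2=-(\varphi,p(s))+\iint(g_2y-g_1p). \tag{2.3}$$

The energy estimates for the two separate equations bound $y$ and $p$ by $C(B+\sqrt E)$. Thus $E\le CB(B+\sqrt E)$, which proves the estimate and uniqueness. Solving the first equation for given $p$, and then the second, defines a compact affine map in $L^2$. Existence follows from the Fredholm alternative. □

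Regard $m$ in (2.1) as a parameter. By Lemma 2.1 with $V=0$, after subtracting the backward heat flow of $\alpha_\Omega z_\Omega$ from $p$, we have $\xi=g+Ry_\circ-Km$. Here $g$ is fixed, $R:L^2(\Omega)\to L^2(Q)$ is bounded and linear, and $K$ is a compact linear operator in $L^2(Q)$. The optimality system becomes

$$\xi+KN(\xi)=g+Ry_\circ. \tag{2.4}$$

The equation $(I+KV)\xi=r$ is equivalent to $\xi=r+y+cp/\kappa$, where $(y,p)$ solves (2.2) with $s=0$, $\varphi=0$, $g_1=-Vr/c$ and $g_2=-\sigma Vr$. Hence $(I+KV)^{-1}$ is bounded uniformly in $V\in\mathcal V$.

Set $\Lambda_V=(I+KV)^{-1}R$. Then $\Lambda_V\varphi=y+cp/\kappa$ for the solution of (2.2) with $s=0$ and $g_1=g_2=0$. From $\Lambda_V-\Lambda_{V'}=(I+KV)^{-1}K(V'-V)\Lambda_{V'}$ and Hölder's inequality we obtain

$$\|\Lambda_V\varphi\|_{L^3}\le C\|\varphi\|,\qquad\|(\Lambda_V-\Lambda_{V'})\varphi\|\le C|\{V\ne V'\}|^{1/6}\|\varphi\|. \tag{2.5}$$

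The pointwise difference quotients of $N$ lie in $[0,1]$. Taking for $V$ the quotient between $\xi(\varphi)$ and $\xi(\varphi')$, we get the exact identity

$$\xi(\varphi)-\xi(\varphi')=\Lambda_V(\varphi-\varphi'). \tag{2.6}$$

Where the two functions coincide, $V$ may be given any value in $[0,1]$.

### 2.3. The semismooth Newton method and its discretization

Given $\xi^k$, let $V_k$ be the characteristic function of $\{\xi^k<a\}\cup\{\xi^k>b\}$, and solve

$$\xi^{k+1}+Km^{k+1}=g+Ry_\circ,\qquad m^{k+1}=N(\xi^k)+V_k(\xi^{k+1}-\xi^k). \tag{2.7}$$

The new multiplier vanishes on the inactive set, and $y+cu$ equals the respective bound on the active sets. So (2.7) is Algorithm 2 of [5]. The errors $e^k=\xi^k-\xi^*$ satisfy

$$e^{k+1}=(I+KV_k)^{-1}K(V_k-V)e^k,\qquad V=V_k\ \text{ on }\{|e^k|<\omega\}, \tag{2.8}$$

where $V$ is the difference quotient of $N$ between $\xi^k$ and $\xi^*$. The errors of $y,u,p,\lambda$ in step $k+1$ are bounded by $C\|e^k\|$.

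Whenever we discretize, $\Omega$ is a convex polygon or polyhedron. We use a sequence of quasi-uniform simplicial meshes with sizes $h$ satisfying $\sum h^2<\infty$, and uniform time steps comparable to $h^2$. A *cell* is the product of a time interval and a simplex, and $\Pi_h$ denotes averaging over cells.

As in [5], the state is discretized by linear elements and the implicit Euler method, and the control is cellwise constant. Unlike [5], we regard the discrete state as piecewise constant in time. The data $f,z_Q,u_d,a,b,c$ are replaced by their cell averages, and the constraint is $a_h\le\Pi_hy_h+c_hu_h\le b_h$.

For small $h$ this strictly convex problem is feasible, again because the constrained quantity can be prescribed. Its optimality system has the form

$$\xi_h+K_hN_h(\xi_h)=g_h+R_hy_\circ,\qquad\xi_h=\Pi_hy_h+c_h\Pi_h(u_d+p_h/\kappa).$$

Formulas (2.6)–(2.8) hold with subscripts $h$.

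## 3. Strict complementarity

### 3.1. Propagation of initial perturbations

In this subsection $V\in\mathcal V$ is fixed, and $(y_\varphi,p_\varphi)$ solves (2.2) with $s=0$ and $g_1=g_2=0$. We combine the decoupling of Lions [11] with a weighted estimate of the kind used for backward uniqueness in [12].

**Lemma 3.1.** *For every $t_1\in(0,T)$, the set $\{y_\varphi(t_1):\varphi\in L^2(\Omega)\}$ is dense in $L^2(\Omega)$.*

*Proof.* Let $\psi$ be orthogonal to this set. There is a pair $U=(\hat y,\hat p)$ which solves the homogeneous equations (2.2) on both sides of $t_1$, with $\hat y$ continuous in time and

$$\hat y(0)=0,\qquad\hat p(t_1-)-\hat p(t_1+)=\psi,\qquad\hat p(T)=-\alpha_\Omega\hat y(T).$$

Indeed, subtracting $\chi_{\{t<t_1\}}e^{-(t_1-t)A}\psi$ from $\hat p$ reduces its construction to Lemma 2.1.

The quantity $(y_\varphi,\hat p)-(\hat y,p_\varphi)$ is constant on each side of $t_1$ and vanishes at $T$. Therefore $(\varphi,\hat p(0))=(y_\varphi(t_1),\psi)=0$ for all $\varphi$, so $U(0)=0$.

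On $(0,t_1)$ we have $\|U'-\mathbb AU\|\le C\|U\|$ with the self-adjoint operator $\mathbb A=\operatorname{diag}(-A,A)$. Fix $t_2<t_1$ and a smooth $\zeta$ which equals one on $[0,t_2]$ and vanishes near $t_1$. Put $\phi=k(T-t)^2$ and $w=e^\phi\zeta U$. By maximal regularity, $w'$ and $\mathbb Aw$ are square integrable. Since $w$ vanishes at both ends,

$$\int_0^{t_1}\|w'-(\mathbb A+\phi')w\|^2\ge-2\int_0^{t_1}(w',(\mathbb A+\phi')w)=2k\int_0^{t_1}\|w\|^2 .$$

The left side is at most $C\int\|w\|^2+Ce^{2\phi(t_2)}$. For large $k$ this gives $k\int_0^{t_2}\|U\|^2\le C$. Hence $U=0$ on $[0,t_1)$.

In particular $\hat y(t_1)=0$, and Lemma 2.1 gives $U=0$ on $(t_1,T]$. Thus $\psi=0$. □

**Lemma 3.2.** *If $Z\subset Q$ has positive measure, then $\chi_Z\Lambda_V$ has infinite rank.*

*Proof.* For $t<T$ let $P(t)\psi$ be the value $p(t)$ of the homogeneous solution of (2.2) starting from $y(t)=\psi$. Parabolic smoothing for the backward equation shows that $P(t)$ is bounded from $L^2(\Omega)$ to $H^1_0(\Omega)$. So it is compact in $L^2(\Omega)$. By uniqueness, $p_\varphi(t)=P(t)y_\varphi(t)$.

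Suppose that the kernel $\mathcal N$ of $\chi_Z\Lambda_V$ has finite codimension. Using a countable dense subset of $\mathcal N$ and Fubini's theorem, we find $t\in(0,T)$ such that the section $Z_t$ has positive measure, $c(t)$ is bounded, and

$$\chi_{Z_t}\big(I+\kappa^{-1}c(t)P(t)\big)y_\varphi(t)=0\quad\text{for all }\varphi\in\mathcal N.$$

By Lemma 3.1 the closure of $\{y_\varphi(t):\varphi\in\mathcal N\}$ has finite codimension. Hence the displayed operator has finite rank, and multiplication by $\chi_{Z_t}$ is compact. This is impossible. □

### 3.2. The exceptional initial states

Let $E\subset L^2(\Omega)$ be a subspace of dimension $n$. We call $G\subset L^2(\Omega)$ a *Lipschitz graph of codimension $n$ with direction $E$* if, for some $\gamma>0$,

$$\operatorname{dist}(\varphi-\varphi',E)\ge\gamma\|\varphi-\varphi'\|\quad\text{for all }\varphi,\varphi'\in G. \tag{3.1}$$

Equivalently, $G$ is the graph of a Lipschitz map from a subset of $E^\perp$ into $E$. Countable coverings by such graphs are familiar from Zajíček's work on monotone operators [20].

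**Theorem 3.3.** *Let $n\ge1$ and let $X_0$ be a dense subspace of $L^2(\Omega)$. Then $\mathcal D$ is contained in a countable union of closed Lipschitz graphs of codimension $n$ with directions in $X_0$.*

*Proof.* To each initial state $\varphi$ assign the function $\ell_\varphi:Q\to\{1,\dots,5\}$ which records whether $\xi(\varphi)$ is below $a$, equal to $a$, strictly between the bounds, equal to $b$, or above $b$.

Fix $\varphi^*\in\mathcal D$. Let $Z$ be the set where $\xi(\varphi^*)\in\{a,b\}$, and let $V^*$ be the characteristic function of $\{\xi(\varphi^*)\notin[a,b]\}$. Put $S=\chi_Z\Lambda_{V^*}$. By Lemma 3.2 and density, there are an $n$-dimensional $E\subset X_0$ and $\gamma_0>0$ with $\|Se\|\ge2\gamma_0\|e\|$ on $E$. For $\delta>0$ define

$$G=\{\varphi:|\{\ell_\varphi\ne\ell_{\varphi^*}\}|<\delta\}.$$

Let $\varphi,\varphi'\in G$ and $\psi=\varphi-\varphi'$. Outside a set $F$ with $|F|<2\delta$, all three labels agree. We may therefore take $V=V^*$ outside $F$ in (2.6), and $\Lambda_V\psi=0$ on $Z\setminus F$. By (2.5),

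$$\|S\psi\|\le\|(\Lambda_{V^*}-\Lambda_V)\psi\|+\|\chi_F\Lambda_V\psi\|\le C\delta^{1/6}\|\psi\|\le\gamma_0\|\psi\|,$$

provided that $\delta=\delta(\varphi^*)$ is small. For $e\in E$ it follows that

$$2\gamma_0\|\psi\|\le\|Se\|+2\gamma_0\|\psi-e\|\le\gamma_0\|\psi\|+(\|S\|+2\gamma_0)\|\psi-e\|.$$

Thus $G$ and its closure in $L^2(\Omega)$ satisfy (3.1).

The sets $G$ are open balls for the pseudometric $|\{\ell_\varphi\ne\ell_{\varphi'}\}|$, which is separable because $L^1(Q)$ is. By Lindelöf's theorem, countably many of them cover $\mathcal D$. □

We now make "almost every" precise. Let $X$ be $L^2(\Omega)$ or $C^2_\Gamma=\{\varphi\in C^2(\overline\Omega):\varphi|_\Gamma=0\}$.

**Definition 3.4.** A *random initial state in $X$* is a series $y_\circ=\bar y+\sum_js_j\varphi_j$ which converges almost surely in $X$. Here $\bar y\in X$, and the $s_j$ are independent real random variables with Lebesgue densities. The $\varphi_j\in X$ are linearly independent, and their closed span in $X$ contains $C_c^\infty(\Omega)$.

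This includes all nondegenerate Gaussian measures on $L^2(\Omega)$, and arbitrarily small smooth perturbations of any given $\bar y$. Put $X_M=\operatorname{span}(\varphi_1,\dots,\varphi_M)\cong\mathbb R^M$. Conditioning on $s_j$, $j>M$, gives the following principle.

(F) *A Borel set which, for some $M$, meets every translate of $X_M$ in a Lebesgue null set has probability zero.*

**Corollary 3.5.** *The set $\mathcal D$ is meagre. If $y_\circ$ is a random initial state and $\Phi:[0,1]^k\to L^2(\Omega)$ is Lipschitz, $k\ge0$, then almost surely $y_\circ+\Phi(\tau)\notin\mathcal D$ for all $\tau$.*

*Proof.* Closed Lipschitz graphs have empty interior, which gives the first claim.

For the second, take $n=k+1$ and $X_0=\bigcup_MX_M$. Let $G$ be one of the graphs, with direction $E$, and write $X_M=E\oplus E'$ for some $M$. Fix $\varphi\in L^2(\Omega)$. On the set of all $(e,e',\tau)$ with $\varphi+e+e'+\Phi(\tau)\in G$, condition (3.1) makes $e$ a Lipschitz function of $(e',\tau)$. Hence $e+e'$ lies in a Lipschitz image of a subset of $\mathbb R^{M-1}$. Apply (F) to the closed set $G-\Phi([0,1]^k)$. □

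**Remark 3.6.** Theorem 3.3 and Corollary 3.5 also hold for the control constraints $a\le u\le b$, if $\alpha_Q>0$ a.e. Then $\xi=u_d+p/\kappa$, and the terms containing $c$ or $\sigma$ disappear from (2.2). Only the end of the proof of Lemma 3.2 changes. The operator $P(t)$ is symmetric by the conservation law in the proof of Lemma 3.1, and injective by (2.3). So it has dense range, and $\chi_{Z_t}P(t)$ has infinite rank.

### 3.3. A test on the data

Suppose that $c$ and $\alpha_Q$ are constant, $f,z_Q\in C^2(Q)$, and $u_d,a,b\in C^4(Q)$. With $\mu=c\alpha_Q/\kappa$ put

$$\Psi_b=(L^*-\mu)(b+cf)-(1+cL)\big(L^*(b-cu_d)-\mu z_Q\big),$$

and define $\Psi_a$ in the same way.

**Theorem 3.7.** *Under these assumptions, and for all $y_\circ$, $z_\Omega$ and $\alpha_\Omega$, we have $\Psi_b=0$ a.e. on $\{\xi^*=b\}$ and $\Psi_a=0$ a.e. on $\{\xi^*=a\}$. In particular, $\mathcal D$ is empty if $\Psi_a\Psi_b\ne0$ a.e.*

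*Proof.* Let $w=\xi^*-b$, so that $|m|\le|w|$. Eliminating $p$ from (2.1) gives

$$(1+cL)y=b+cf+w-m,\qquad(L^*-\mu)y=L^*w+c^{-1}m+L^*(b-cu_d)-\mu z_Q .$$

The operators on the left commute. Hence, in the sense of distributions,

$$c\,LL^*w+\mu w+(-2\alpha\Delta+c^{-1}-\mu)m=\Psi_b. \tag{3.2}$$

We use a density point argument in the manner of [2]. Almost every point $(t_0,x_0)$ of $\{w=0\}$ is a density point with respect to parabolic cylinders. For such a point put $w_r(t,x)=w(t_0+r^2t,x_0+rx)$ and $\mathcal C_r=(-r^2,r^2)\times B_r(0)$.

Let $\zeta\in C_c^\infty(\mathcal C_1)$ equal one on $\mathcal C_{1/2}$. By (3.2), $(1+LL^*)(\zeta w_r)$ is a sum of derivatives of parabolic order at most three of functions whose $L^2$-norms are at most $C(\|w_r\|_{L^2(\mathcal C_1)}+r^4)$. The symbol $1+\tau^2+\alpha^2|k|^4$ of $1+LL^*$ has parabolic order four. Plancherel's theorem therefore bounds $\zeta w_r$ in $L^2(H^1)\cap H^{1/2}(L^2)$, which embeds into $L^3$ ([5], Theorem A.1).

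For $\psi(r)=r^{-4}\|w_r\|_{L^2(\mathcal C_1)}$, Hölder's inequality now yields

$$\psi(r/2)\le C\,|\{w_r\ne0\}\cap\mathcal C_1|^{1/6}(\psi(r)+1).$$

The measure on the right tends to zero, so $\psi(2^{-j})\to0$. Divide the rescaled equation (3.2) by $r^4$, test it with $\zeta$, and let $r=2^{-j}\to0$. Choosing $\zeta\ge0$, we obtain $\Psi_b(t_0,x_0)=0$. The lower bound is treated likewise. □

For constant data the test reads $\alpha_Q>0$ and $z_Q-cf\notin\{a,b\}$. Example 5.1.1 of [5] also passes it. There $\Psi_a$ and $\Psi_b$ are analytic and contain a term $t^2\cos(2\pi x_1t)$, with a nontrivial coefficient depending on $x$, which no other term cancels.

## 4. Mesh-independence

### 4.1. Linear rates

The next result is the mesh-independence principle of [3,5,6], made uniform in the initial state. By Corollary 3.5 it applies almost surely to every fixed Lipschitz family $y_\circ+\Phi([0,1]^k)$.

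**Theorem 4.1.** *Let $\mathcal K\subset L^2(\Omega)\setminus\mathcal D$ be compact and $\theta\in(0,1)$. For the discretization of Section 2.3 there are $\delta^*,h^*>0$ such that*

$$\|e^{k+1}\|\le\theta\|e^k\|,\qquad\|e_h^{k+1}\|\le\theta\|e_h^k\|$$

*for all $y_\circ\in\mathcal K$, $h\le h^*$ and $k\ge0$, whenever $\|e^0\|,\|e_h^0\|\le\delta^*$.*

*Proof.* By (2.8) and Lemma A.2,

$$\|e_h^{k+1}\|\le C\big(\|K_h-K\|+\|K\chi_F\|\big)\|e_h^k\|,\qquad F=\{\omega_h\le|e_h^k|\}.$$

Since $K^*$ is compact, $\|K\chi_F\|\to0$ as $|F|\to0$. Moreover,

$$|F|\le|\{\omega\le\varepsilon\}|+\varepsilon^{-2}\big(\|e_h^k\|+\|\omega_h-\omega\|\big)^2 .$$

As $\varepsilon\to0$, the first term tends to zero for each $y_\circ\in\mathcal K$. The convergence is uniform by (2.6), Chebyshev's inequality and compactness. Choose $\varepsilon$ first and then $\delta^*$ and $h^*$. The continuous case is the same. □

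### 4.2. Order of convergence and finite termination

**Assumption 4.2.** The domain is a convex polygon or polyhedron. We have $f,z_Q,u_d,a,b,c\in C^2(\overline Q)$ with $a<b$ on $\overline Q$, $\alpha_\Omega\in C^2(\overline\Omega)$ and $z_\Omega\in C^2_\Gamma$. Moreover,

$$cu_d\notin\{a,b\}\ \text{ on }[0,T]\times\Gamma,\qquad c(T,\cdot)\,\alpha_\Omega\ne\kappa\ \text{ everywhere in }\Omega. \tag{4.1}$$

Conditions (4.1) concern the places where the initial state may have no influence on $\xi^*$. Example 5.1.1 of [5] satisfies the assumption.

We write $Jw=(w,\nabla w)$, with the spatial gradient, and first show that $J\xi^*$ can be moved in every direction at any given point.

**Lemma 4.3.** *Let Assumption 4.2 hold, $V\in\mathcal V$ and $z=(t_1,x_1)\in[0,T]\times\Omega$. Then $\varphi\mapsto J\Lambda_V\varphi(z)$ maps $C_c^\infty(\Omega)$ onto $\mathbb R^{d+1}$.*

*Proof.* Denote the image by $\mathcal J$. Take $s\in(0,t_1)$, or $s=0$ if $t_1=0$. For $\psi\in C_c^\infty(\Omega)$ let $(y,p)$ be the homogeneous solution of (2.2) with $y(s)=\psi$.

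We claim that $J(y+cp/\kappa)(z)\in\mathcal J$. This is clear for $s=0$. Otherwise Lemma 3.1 provides $\varphi_n\in C_c^\infty(\Omega)$ with $y_{\varphi_n}(s)\to\psi$ in $L^2$. By Lemma A.1(a), $y_{\varphi_n}(s')\to y(s')$ in $L^\infty$ for $s<s'<t_1$. Lemma A.1(b), applied from time $s'$, gives convergence of the jets at $z$; if $t_1=T$ we use the terminal condition for $p$. As $\mathcal J$ is closed, the claim follows.

Choose $\psi_0,\dots,\psi_d\in C_c^\infty(B_\varepsilon(x_1))$ with $|\psi_i|\le1$ whose jets at $x_1$ are the unit vectors of $\mathbb R^{d+1}$. Let first $t_1<T$. For the solution starting from $\psi_i$, the functions

$$y(t_1)-e^{-(t_1-s)A}\psi_i\qquad\text{and}\qquad p(t_1)$$

are $O(\varepsilon^{d/2})$ in $L^2(\Omega)$ by Lemma 2.1. By Lemma A.1(b) they are bounded in $C^{1,1/2}$ on a fixed neighborhood of $x_1$, uniformly in $s$ and $\varepsilon$. So their jets at $x_1$ tend to zero as $\varepsilon\to0$, uniformly in $s$.

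Fix a small $\varepsilon$, and then take $s$ close to $t_1$. The jet of $e^{-(t_1-s)A}\psi_i$ is then close to that of $\psi_i$. Thus $\mathcal J$ contains $d+1$ vectors close to the unit vectors.

For $t_1=T$ the same argument applies to $y(T)$, and $y(T)+cp(T)/\kappa=(1-c\alpha_\Omega/\kappa)y(T)$. The factor does not vanish by (4.1). □

Let $\beta>0$ be the exponent of Lemma A.2.

**Theorem 4.4.** *Let Assumption 4.2 hold, and let $y_\circ$ be a random initial state in $C^2_\Gamma$. Almost surely there are $\delta^*,h^*>0$, and for each $\eta\in(0,1)$ a constant $C_\eta$, with the following properties.*

*(a) For all bounded starting points, $k\ge0$ and $h\le h^*$,*

$$\|e^{k+1}\|_\infty\le C_\eta\|e^k\|_\infty^{2-\eta},\qquad\|e_h^{k+1}\|_\infty\le C_\eta\big(\|e_h^k\|_\infty+h^\beta\big)^{1-\eta}\|e_h^k\|_\infty .$$

*(b) From every starting point with $\|e_h^0\|_\infty\le\delta^*$, the exact discrete solution is reached in at most $(1+o(1))\log_2\log(1/h)$ steps, as $h\to0$.*

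*(c) Let $0<\beta'\le\beta$. For all sufficiently small $h$, at most $3(d+4)/\beta'+2$ steps are needed if $\|e_h^0\|_\infty\le h^{\beta'}$. This applies with $\beta'=\beta/2$ when the starting point is the cell average of the solution on a mesh of size $O(h)$.*

The constants may depend on $y_\circ$, but not on $h$.

*Proof.* *Step 1: localization.* Fix $\varphi^*\in C^2_\Gamma\setminus\mathcal D$, and let $V^*$ be the characteristic function of its active set. By (2.6) and Lemma A.1, $\varphi\mapsto\xi(\varphi)$ is Lipschitz from $C^2_\Gamma$ to $C(\overline Q)$, and $\xi(\varphi)=cu_d$ on the lateral boundary. By (4.1) there are a bounded neighborhood $\mathcal U$ of $\varphi^*$, convex domains $\Omega''\Subset\Omega'\Subset\Omega$ and $\varepsilon_0>0$ such that, for initial states in $\mathcal U$,

$$\omega>\varepsilon_0\quad\text{outside }[0,T]\times\Omega''. \tag{4.2}$$

Put $Q'=[0,T]\times\overline{\Omega'}$. The jet $J\Lambda_{V^*}\varphi(z)$ is continuous in $\varphi\in C^2_\Gamma$ and in $z\in Q'$. By Lemma 4.3 and compactness of $Q'$, there are $M$ and $\gamma>0$ such that the maps

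$$S_z:X_M\to\mathbb R^{d+1},\qquad S_z\varphi=J\Lambda_{V^*}\varphi(z),\qquad z\in Q',$$

are onto, with smallest singular value at least $2\gamma$. Here $X_M$ carries the Euclidean norm $|\cdot|$ of the coefficients.

After shrinking $\mathcal U$ and choosing $h^*$ small, we have

$$\begin{aligned}
\big\|J\big(\xi(\varphi)-\xi(\varphi')-\Lambda_{V^*}(\varphi-\varphi')\big)\big\|_{L^\infty(Q')}&\le\gamma|\varphi-\varphi'|,\\
\big\|\xi_h(\varphi)-\xi_h(\varphi')-\Lambda_{V^*}(\varphi-\varphi')\big\|_{L^\infty(Q')}&\le\gamma|\varphi-\varphi'|
\end{aligned} \tag{4.3}$$

for $h\le h^*$ and all $\varphi,\varphi'\in\mathcal U$ with $\varphi-\varphi'\in X_M$.

To see this, note that $\varphi^*\notin\mathcal D$. Hence the quotients $V$ in (2.6), and in its discrete version, equal $V^*$ outside a set of arbitrarily small measure. For unit vectors $\psi\in X_M$, the function $(\Lambda_V-\Lambda_{V^*})\psi$ is then small in $L^2(Q)$ by (2.5). Its jet is bounded in a Hölder norm on $Q'$ by Lemma A.1(b). By the Arzelà–Ascoli theorem the jet is uniformly small. Finally, $(I+K_hV)^{-1}R_h\psi$ differs from $\Lambda_V\psi$ by $O(h^\beta)$ in $L^\infty$, by Lemma A.2. This proves (4.3).

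Countably many such neighborhoods cover $C^2_\Gamma\setminus\mathcal D$. By Corollary 3.5 and (F), it suffices to establish (4.4) and (4.5) below for Lebesgue-almost every $\varphi\in\mathcal U\cap Y$, where $Y$ is any translate of $X_M$.

*Step 2: two almost sure estimates.* Let $w=\xi(\varphi)-b$; the bound $a$ is treated in the same way. Fix $z\in Q'$. By (4.3), on each affine subspace parallel to $(\ker S_z)^\perp$, the map $\varphi\mapsto Jw(z)$ is injective on $\mathcal U$, and its inverse has Lipschitz constant $1/\gamma$. By Fubini's theorem, the set of $\varphi\in\mathcal U\cap Y$ with $|w(z)|\le\varepsilon$ and $|\nabla w(z)|\le r$ has measure at most $C\varepsilon r^d$.

Integrating over $z$ shows that

$$\mathfrak m_\varphi(\varepsilon,r)=|\{z\in Q':|w(z)|\le\varepsilon,\ |\nabla w(z)|\le r\}|$$

has integral at most $C\varepsilon r^d$ over $\mathcal U\cap Y$. The sum of $(\varepsilon r^d)^{\eta-1}\mathfrak m_\varphi(\varepsilon,r)$ over dyadic $\varepsilon,r\le1$ is therefore integrable. Using a sequence $\eta\downarrow0$, we obtain for almost every $\varphi$

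$$\mathfrak m_\varphi(\varepsilon,r)\le C_\eta(\varepsilon r^d)^{1-\eta}\qquad\text{for all }\varepsilon,r\in(0,1],\ \eta\in(0,1). \tag{4.4}$$

Next take a cell contained in $Q'$ and a point $z$ in its interior. There is a unit vector $\psi\in X_M$ with $\Lambda_{V^*}\psi(z)\ge2\gamma$. By (4.3), the value of $\xi_h(\varphi)$ on this cell increases with slope at least $\gamma$ in the direction $\psi$. So the set of $\varphi\in\mathcal U\cap Y$ for which $\omega_h\le h^{d+4}$ on this cell has measure $O(h^{d+4})$.

There are $O(h^{-d-2})$ cells. For small $h$, those not contained in $Q'$ satisfy $\omega_h\ge\varepsilon_0/2$ by (4.2). Since $\sum h^2<\infty$, the Borel–Cantelli lemma gives, for almost every $\varphi$,

$$\omega_h>h^{d+4}\ \text{ on all cells, for all sufficiently small }h. \tag{4.5}$$

*Step 3: a potential estimate.* Fix $\varphi$ satisfying (4.4), and let $\varepsilon$ be small. Let $\mathcal C$ be a parabolic cylinder of small radius $r\ge\sqrt\varepsilon$, truncated to $0\le t\le T$, which meets $\{|w|\le\varepsilon\}$. By (4.2), $\mathcal C\subset Q'$. By Lemma A.1(b), $\nabla w$ varies by at most $Hr^{1-\eta}$ on $\mathcal C$, where $H=H(\eta)\ge1$.

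If $|\nabla w|\le2Hr^{1-\eta}$ throughout $\mathcal C$, then (4.4) gives

$$|\mathcal C\cap\{|w|\le\varepsilon\}|\le C_\eta\big(\varepsilon r^{d(1-\eta)}\big)^{1-\eta}\le C_\eta\varepsilon^{1-(d+1)\eta}r^d .$$

Otherwise a fixed spatial directional derivative of $w$ is at least $Hr^{1-\eta}$ throughout $\mathcal C$. Integration along that direction bounds the same measure by $C\varepsilon r^{d+\eta}$. Cylinders whose radius is not small are covered by finitely many small ones.

Let $\varrho(t,x)=\max(|t|^{1/2},|x|)$. We split the integral below into dyadic shells around $z$. The region $\varrho\le\sqrt\varepsilon$ contributes $O(\varepsilon)$. Each of the remaining $O(\log(1/\varepsilon))$ shells contributes at most $C_\eta\varepsilon^{1-(d+1)\eta}$. After renaming $\eta$,

$$\sup_z\int_{\{\omega\le\varepsilon\}}\varrho(z-z')^{-d}\,dz'\le C_\eta\varepsilon^{1-\eta}. \tag{4.6}$$

The kernel is integrable, so (4.6) extends to all $\varepsilon>0$.

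*Step 4: the iteration.* In the discrete version of (2.8), $V_k-V$ vanishes outside

$$\{\omega_h\le\|e_h^k\|_\infty\}\subset\{\omega\le\|e_h^k\|_\infty+Ch^\beta\}.$$

Lemmas A.1(c) and A.2 together with (4.6) give the discrete estimate in (a). The continuous one follows in the same way.

If $\|e_h^k\|_\infty\le h^{\beta'}$ and $h$ is small, then (a) with $\eta=1/2$ reduces the error by the factor $h^{\beta'/3}$ in every further step. Once the error is at most $h^{d+4}$, the active sets are exact by (4.5), and the next step produces the solution. Together with Lemma A.2 this proves (c).

For (b), use (a) with $\eta=1/2$ to choose $\delta^*$ and $h^*$ such that every step at least halves the error. Now fix a small $\eta$. After a number of steps independent of $h$, we have $\|e_h^{k+1}\|_\infty\le\|e_h^k\|_\infty^{2-2\eta}$ and $\|e_h^k\|_\infty\le1/2$, as long as $\|e_h^k\|_\infty\ge h^\beta$. The level $h^\beta$ is thus reached within

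$$\frac{\log\log(1/h)}{\log(2-2\eta)}+O_\eta(1)$$

steps. Apply (c) and let $\eta\downarrow0$. □

## 5. Example: lack of strict complementarity

Cycles of the active set method for positive definite $3\times3$ matrices are known; the pattern below is the one in [1]. We embed such a cycle into the discretizations of one fixed control problem, at amplitudes tending to zero.

**Theorem 5.1.** *Let $\Omega=(0,1)^2$, $T=\alpha=\kappa=c=\alpha_Q=1$, $a=-1$, $b=1$ and $y_\circ=z_\Omega=0$. There are a constant $\alpha_\Omega$, data $f,z_Q,u_d\in L^\infty(Q)$, and a sequence of uniform meshes with $h\to0$, such that on each mesh the active set method has a cycle of length three. The $L^\infty$-distance of these cycles from $\xi_h^*$ tends to zero.*

*Proof.* We use nested uniform dyadic meshes with time step $h^2$.

*Step 1: a cycle in $\mathbb R^3$.* Let $\rho=0.9$, $v^*=(-1,0,0)$, $m^*=(0,0.76,0.38)$ and

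$$H_0=\begin{pmatrix}1&\rho&-\rho\\ \rho&1&-\rho^4\\-\rho&-\rho^4&1\end{pmatrix}.$$

For $\mathcal I\subset\{1,2,3\}$ solve

$$m-m^*=-H_0(v-v^*),\qquad v_i=0\ \ (i\in\mathcal I),\qquad m_i=0\ \ (i\notin\mathcal I), \tag{5.1}$$

and put $\mathcal I^+=\{i:v_i+m_i>0\}$. Direct substitution gives:

| $\mathcal I$ | $v+m$ | $\mathcal I^+$ |
|---|---|---|
| $\{2\}$ | $(0.8,\ 0.4522,\ 2)$ | $\{1,2,3\}$ |
| $\{1,2,3\}$ | $(-1,\ -0.14,\ 1.28)$ | $\{3\}$ |
| $\{3\}$ | $(-4.6,\ 4,\ -0.2356)$ | $\{2\}$ |

These signs persist under small perturbations of $H_0$.

*Step 2: realization by the heat equation.* Let $S=(L+1)^{-1}$ with zero initial value, and $S_Tv=(Sv)(T)$. Eliminating $y$ and $p$ from (2.1) shows that

$$H:=(I+K)^{-1}=(I-S)^*(I-S)+S^*S+\alpha_\Omega S_T^*S_T .$$

Let $x_1$ be the center of $\Omega$, and $x_{2,3}=x_1\pm(r,0)$ with $e^{-r^2/(8\tau)}=\rho$. Put $z_i=(T-\tau,x_i)$ and $(s_1,s_2,s_3)=(1,1,-1)$. At $(z_i,z_j)$ the kernel of $S_T^*S_T$ is continuous, with value $G_{ij}=e^{-2\tau}k_\Omega(2\tau,x_i,x_j)$, where $k_\Omega$ is the Dirichlet heat kernel.

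Comparison with the Gaussian kernel gives $(s_is_jG_{ij}/G_{11})\to H_0$ as $\tau\to0$. Fix $\tau$ small and $\nu$ large such that the signs in Step 1 persist for

$$H_1=\nu^{-1}I+(s_is_jG_{ij}/G_{11}).$$

Let $Z_i$ be a cell of a fine mesh, of level $\ell_0$, whose closure contains $z_i$. Put $Z=\bigcup Z_i$ and $\alpha_\Omega=\nu/(G_{11}|Z_1|)$. As $\ell_0\to\infty$, the operators $S\chi_Z$ and $S^*\chi_Z$ tend to zero on $L^\infty$. Hence the compression of $H$ to $L^\infty(Z)$ differs by $o(1)$ in operator norm from

$$v\mapsto v+\frac\nu{G_{11}}\sum_{i,j}\chi_{Z_i}G_{ij}\frac1{|Z_j|}\int_{Z_j}v .$$

Since $(G_{ij})$ is positive semidefinite, the principal blocks of this operator have uniformly bounded inverses.

Let $q=s_i(v_i^*+\nu m_i^*)$ on $Z_i$ and $q=0$ elsewhere. Let $V_{\mathcal I}$ equal zero on the $Z_i$ with $i\notin\mathcal I$ and one elsewhere. Put $V^*=V_{\{2,3\}}$ and

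$$e_{\mathcal I}=(I+KV_{\mathcal I})^{-1}K(V^*-V_{\mathcal I})q .$$

The functions $\delta m=V_{\mathcal I}(q+e_{\mathcal I})-V^*q$ and $\delta v=e_{\mathcal I}-\delta m$ satisfy $\delta m=-H\delta v$, and $\delta v=0$ outside $Z$. So the functions given on $Z_i$ by

$$v=s_i(1-V_{\mathcal I})(q+e_{\mathcal I}),\qquad m=\nu^{-1}s_iV_{\mathcal I}(q+e_{\mathcal I})$$

differ uniformly by $o(1)$ from the solution of (5.1) with the matrix $H_1$.

We fix $\ell_0$ so large that, for the three sets $\mathcal I$ of the table, $s_i(q+e_{\mathcal I})$ is bounded away from zero on $Z_i$ and is positive exactly if $i\in\mathcal I^+$. This also fixes $\alpha_\Omega$ and $K$.

*Step 3: the data.* Choose levels $\ell_0<\ell_1<\ell_2<\cdots$. Let $B_k\subset Z$ consist of one cell of level $\ell_{k+1}$ from each cell of level $\ell_k$ in $Z$, and let $\theta_k=|B_k|/|Z|$. The sum $\sum\theta_k$ can be made as small as we wish.

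Choose $\varepsilon_k>0$ with $\varepsilon_{k+1}/\varepsilon_k\to0$, so small that $\psi=\sum_k\varepsilon_k\theta_k^{-1}\chi_{B_k}$ satisfies $\|\psi q\|_\infty<1/2$. Define

$$u_d=s_i+\psi q\ \text{ on }Z_i,\qquad u_d=2\ \text{ outside }Z,\qquad z_Q=N(u_d),\qquad f=N(u_d)-u_d .$$

On each $Z_i$, and outside $Z$, the function $N$ is affine on the range of $u_d$. Thus $N(\Pi_hu_d)=\Pi_hN(u_d)$. The discrete solution on level $\ell_k$ is therefore $y_h=p_h=0$, with $\xi_h^*=\Pi_hu_d$.

On this level put $F_k=\bigcup_{j<k}B_j$ and $\bar\varepsilon_k=\sum_{j\ge k}\varepsilon_j$. Then

$$\Pi_h\psi=\bar\varepsilon_k\ \text{ on }Z\setminus F_k,\qquad\Pi_h\psi\ge\min_{j<k}\varepsilon_j\ \text{ on }F_k .$$

Let $V_{\mathcal I,k}$ equal $V^*$ on $F_k$ and $V_{\mathcal I}$ elsewhere. A step with this active set, using the lower bound on $Z_3$ and the upper bound elsewhere, produces the error

$$e_h=\bar\varepsilon_k(I+K_hV_{\mathcal I,k})^{-1}K_h(V^*-V_{\mathcal I,k})q .$$

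By Lemmas A.1 and A.2,

$$\|e_h/\bar\varepsilon_k-e_{\mathcal I}\|_\infty\le C\big(h^\beta+|F_k|^{2/(d+2)}\big).$$

If $\sum\theta_j$ is small and $k$ is large, the new active set on $Z\setminus F_k$ is therefore given by $\mathcal I^+$. On the rest of $Q$ it does not change, because there $|e_h|=O(\varepsilon_k)$ is smaller than $\omega_h$. So $V_{\mathcal I,k}$ is followed by $V_{\mathcal I^+,k}$. This is a cycle of length three at distance $O(\varepsilon_k)$ from $\xi_h^*$. □

By Corollary 3.5 and Theorem 4.1, almost every perturbation of the initial state restores mesh-independence in this example. We do not know whether such cycles occur for smooth data, or whether the count in Theorem 4.4(b) is attained.

## A. Regularity and discretization estimates

For $\vartheta\in(0,1)$, let $|w|_{\vartheta,G}$ be the norm of $Jw$ in the parabolic Hölder space $C^{\vartheta,\vartheta/2}(G)$. We use two classical facts about bounded solutions of $Lw=F\in L^\infty(Q)$ with zero boundary values; see [8,10].

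- For $\Omega'\Subset\Omega$ and every $\vartheta<1$, the norm $|w|_\vartheta$ over $\Omega'$ is controlled by $\|w\|_\infty+\|F\|_\infty$ away from the initial time. The bound extends to the initial time if the $C^{1,\vartheta}$-norm of the initial value on a neighborhood of $\overline{\Omega'}$ is added.
- If the initial value is Hölder continuous on $\overline\Omega$ and vanishes on $\Gamma$, then $w$ is Hölder continuous on $\overline Q$, with a corresponding estimate.

**Lemma A.1.** *Let $c$ and $\alpha_\Omega$ be $C^2$ up to the boundary, and let $(y,p)$ solve (2.2). Put $B=\|\varphi\|_\infty+\|g_1\|_\infty+\|g_2\|_\infty$ and $\tilde y=y-e^{-(t-s)A}\varphi$. The following hold with constants independent of $s$ and $V$.*

*(a) $\|y\|_\infty+\|p\|_\infty\le CB$. In particular, $(I+KV)^{-1}$ is uniformly bounded on $L^\infty(Q)$. If $g_1=g_2=0$, then $\|y(t)\|_\infty\le C(t-s)^{-d/4}\|\varphi\|$.*

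*(b) For $\vartheta<1$, $\Omega'\Subset\Omega$ and $T'<T$,*

$$|\tilde y|_{\vartheta,[s,T]\times\Omega'}+|p|_{\vartheta,[s,T']\times\Omega'}\le CB .$$

*If $s=0$ and $\varphi\in C^2_\Gamma$, then $y,p\in C(\overline Q)$, and their norms $|\cdot|_{\vartheta,[0,T]\times\Omega'}$ are at most $C(B+\|\varphi\|_{C^2})$. Under Assumption 4.2, $\xi(\varphi)$ has the same regularity.*

*(c) For measurable $F\subset Q$,*

$$\|K\chi_F\|_{L^\infty\to L^\infty}\le C\sup_z\int_F\varrho(z-z')^{-d}\,dz'\le C|F|^{2/(d+2)} .$$

*Proof.* (a) By Lemma 2.1, $Ly$ and $L^*p$ are bounded in $L^\infty(s,T;L^2(\Omega))$. We have $\|e^{-tA}\|_{L^2\to L^\infty}\le Ct^{-d/4}$ with $d/4<1$. Duhamel's formula and the maximum principle bound first $y$, hence $p(T)$, and then $p$.

(b) Apply the two facts above to $\tilde y$, extended by zero for $t<s$, to $y$, and then to $p$. For the last assertion write $N(\xi^*)=V\xi^*+N(0)$ with $V\in\mathcal V$. Then $(y,p-\alpha_\Omega z_\Omega)$ solves (2.2) with bounded right sides.

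(c) Let $|m|\le\chi_F$. Solve $Ly_1=-m/c$ with $y_1(0)=0$, and $L^*p_1=-\sigma m$ with $p_1(T)=-\alpha_\Omega y_1(T)$. The heat kernel is at most $C\varrho^{-d}$, so $y_1$ and $p_1$ obey the asserted bound. The pair defining $Km$ differs from $(y_1,p_1)$ by the solution of (2.2) with $V=0$, $\varphi=0$, $g_1=p_1/\kappa$ and $g_2=-\alpha_Qy_1$. Now use (a). The last inequality follows by comparing $F$ with a parabolic cylinder of the same measure. □

**Lemma A.2.** *For the discretization of Section 2.3, $K_h\to K$ and $R_h\to R$ in the $L^2$ operator norms, and $g_h\to g$ in $L^2(Q)$. For small $h$ the operators $(I+K_hV)^{-1}$, $V\in\mathcal V$, are uniformly bounded, and $\xi_h(\varphi)\to\xi(\varphi)$ uniformly on bounded sets.*

*Under Assumption 4.2 the same holds in $L^\infty(Q)$, for initial states in $C^2_\Gamma$, with all errors $O(h^\beta)$ for some $\beta>0$. The $L^\infty$-statements about $K_h$ need only the smoothness of $c$ and $\alpha_\Omega$.*

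*Proof.* Consider the map from the source and initial value of the heat equation to the solution and its final value. By the standard estimates for square integrable data [13,17], its discrete version converges in the operator norm of $L^2(Q)\times L^2(\Omega)$. The same holds for the backward equation.

In the maximum norm we use the theorem of Leykekhman and Vexler [9]. On our meshes, for bounded sources and initial values in $C(\overline\Omega)\cap H_0^1(\Omega)$, it states

$$\|w-w_h\|_{L^\infty(Q)}\le C|\log h|^2\inf_\chi\|w-\chi\|_{L^\infty(Q)},$$

where $\chi$ ranges over the discrete state space. For Hölder continuous initial values this gives an error $O(h^\beta)$. The choice $\chi=0$ gives stability up to the logarithmic factor, which we absorb by decreasing $\beta$.

Eliminating $y$ from (2.1) leaves an equation for $p$ with an operator $I-\mathcal B$. Here $\mathcal B$ consists of a forward solve, multiplications by the weights, and a backward solve. By Lemmas 2.1 and A.1(a), $I-\mathcal B$ is invertible on $L^2$ and on $L^\infty$. The discrete equation for $\Pi_hp_h$ has the same form, and $\mathcal B_h\to\mathcal B$ by the estimates just quoted.

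In $L^2$ we use here that $\Pi_h$ and the multiplications by powers of $c_h$ are self-adjoint, converge strongly, and are composed with compact operators. In $L^\infty$ we use that $\Pi_h$ acts only on Hölder continuous functions. A Neumann series now gives the assertions on $K_h$, $R_h$ and $g_h$, and then those on $(I+K_hV)^{-1}$.

Finally, $\xi(\varphi)$ satisfies the discrete equation, read in the full function space, up to a residual of the stated size. Subtracting the equation for $\xi_h(\varphi)$ and applying $(I+K_hV)^{-1}$, with $V$ the difference quotient of $N_h$, completes the proof. □
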